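# Exponentially accurate subsampling MCMC under a kurtosis bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo (MCMC) with a subsampled likelihood targets a perturbed posterior. Quiroz, Villani and Kohn (2015) bound the perturbation by $O(m^{-1/2})$ for subsamples of size $m$. They assume uniform control of the kurtosis, the variance and three exponential moments of the sampled log-likelihood contributions. We construct a nonnegative likelihood estimator whose perturbation is exponentially small in $m$, with the kurtosis bound as the only moment condition. If the kurtosis is at most $K$, the total variation error is at most $\Omega a_K^m e^{o(m)}$. Here $a_K=\frac12\big(1+\sqrt{(K-1)/(K+3)}\big)$, and $\Omega$ is the ratio of a known upper bound on the likelihood to the marginal likelihood. Both the base $a_K$ and the factor $\Omega$ are optimal. The estimator does not use $K$, adapts to an unknown and unbounded variance, and has the first-order cost that the original adaptive algorithm aims for. Under the original assumptions, its relative error is at most $m^{-m/9}$ for large $m$.

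**Keywords:** Pseudo-marginal MCMC, Data subsampling, Adaptive sample size, Poisson estimator, Minimax error.

## 1. Introduction

When a data set is large, the Metropolis-Hastings algorithm spends most of its time evaluating the likelihood. Quiroz, Villani and Kohn (2015), henceforth QVK, estimate the log-likelihood by probability proportional-to-size (PPS) sampling and use a bias-corrected exponential of the estimate in a pseudo-marginal algorithm. Their Theorem 1 bounds the relative error of the likelihood and the posterior by $O(m^{-1/2})$. It treats a fixed subsample size, and it needs the variance of the log-likelihood estimator to be bounded over the whole parameter space.

Later bounds are also polynomial in $m$. Quiroz et al. (2019) state the rate $O(n^{-1}m^{-2})$ for $n$ observations and control variates expanded at the mode. Lu et al. (2026) obtain order $m^{-2}$ at fixed $n$ with signed weights. The block-Poisson estimator of Quiroz et al. (2021) is unbiased but can be negative, so its output must be reweighted. Jacob and Thiery (2015) show that a nonnegative unbiased estimator cannot be built from unrestricted unbiased estimates of the log-likelihood, and exact methods such as that of Cornish et al. (2019) use bounds on the individual contributions. Chen et al. (2026) obtain high-accuracy samplers for log-concave targets when the noise has light tails.

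This article improves both the rate and the assumptions of the QVK theorem. Theorem 1 gives an exponential rate without any bound on the variance or on exponential moments, and it covers an adaptive subsample size. Theorem 2 replaces $O(m^{-1/2})$ by $m^{-m/9}$ under the assumptions of QVK. Theorem 3 shows that the exponential rate in Theorem 1 is optimal. The estimator has to change: Section 4 shows that under a kurtosis bound the original one can have maximal error, or an improper target.

A kurtosis bound says nothing about scale, so the scale must be learned from the sample. The error is governed by the probability that a wrong guess goes undetected. Our main device is a pair of thinnings which lets the same observations estimate the likelihood and test the guess, without selection bias.

The other ingredients have precedents. The Poisson estimator goes back to Wagner (1988). Hickernell et al. (2013) choose a sample size from a pilot under a kurtosis bound, and our pilot uses medians of block estimates (see Devroye et al., 2016). The tail correction combines random levels, as in Rhee and Glynn (2015), with a form of linear Bernoulli factory (Nacu and Peres, 2005; Huber, 2016). Lee et al. (2014) use such factories to remove signs from bounded estimators. The lower bound is a contamination argument in the tradition of Bahadur and Savage (1956) and Jacob and Thiery (2015).

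Section 2 states the results and Section 3 defines the estimator. Section 4 gives two examples and Section 5 concludes. All proofs of the theorems are in the supplementary material.

## 2. MCMC with adaptive likelihood estimators

**2.1. Theory.** Write $l(\theta)=\log p(y|\theta)=\sum_{k=1}^n l_k(\theta)$, and denote the prior by $p(\theta)$ and the posterior by $\pi(\theta)$. A *draw* is an independent copy of
$$\zeta=l_u(\theta)/p_u(\theta),\qquad \Pr(u=k)=p_k(\theta)>0,$$
and costs one density evaluation. Theorems 1 and 2 use only that the draws are iid with mean $l$, so they also cover difference estimators with control variates. Suppressing $\theta$, put
$$\sigma^2=\operatorname{Var}(\zeta),\qquad \gamma_4=E[(\zeta-l)^4]/\sigma^4,$$
with $\gamma_4=1$ if $\sigma=0$.

The QVK estimator is
$$\exp(\hat l-\hat\sigma_z^2/2),\tag{2.1}$$
where $\hat l$ is the average of the draws and $\hat\sigma_z^2$ is its estimated variance. Their adaptive algorithm starts with $m$ draws and adds more until $\hat\sigma_z^2$ is below a target $v>0$. It thus aims for the sample size and variance
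$$M_*=\max(m,\sigma^2/v),\qquad v_*=\sigma^2/M_*\le v.$$
If $\hat l$ were normal with known variance $v_*$, then (2.1) would be unbiased with second moment $e^{v_*}p(y|\theta)^2$. We use these values as benchmarks.

Let $\hat p_m\ge0$ be an estimator with mean $p_m(y|\theta)$, and suppose that $p_m(y)=\int p_m(y|\theta)p(\theta)d\theta$ is positive and finite. The pseudo-marginal algorithm generates a fresh estimate at each proposal and retains the estimate at the current state. By Andrieu and Roberts (2009), it has an invariant distribution with $\theta$-marginal
$$\pi_m(\theta)=p_m(y|\theta)p(\theta)/p_m(y).$$

In Theorems 1 and 2, $\hat p_m$ is the estimator of Section 3 and $N$ is its total number of draws.

**Assumption 1.** *The prior is proper, and for all $\theta$:*

i. *$\gamma_4(\theta)\le K$, where $K$ need not be known;*

ii. *$l(\theta)\le\bar l$, where $\bar l<\infty$ is known.*

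*Remark.* Part (ii) concerns the total log-likelihood, and does not bound individual contributions. The natural choice is the maximized log-likelihood, computed once before the MCMC.

Define
$$a_K=\frac12\left(1+\sqrt{\frac{K-1}{K+3}}\right)\in[\tfrac12,1),\qquad \Omega=\frac{e^{\bar l}}{p(y)}.$$

**Theorem 1.** *Under Assumption 1 there are $C$ and $m_0$, depending only on $K$ and $v$, such that the following hold for $m\ge m_0$, with*
$$\epsilon_m=a_K^m\exp(Cm^{7/8}\log m).$$

i. *For all $\theta$, $\;|p_m(y|\theta)-p(y|\theta)|\le\epsilon_me^{\bar l}$.*

ii. *$|p_m(y)-p(y)|/p(y)\le\Omega\epsilon_m$.*

iii. *If $\Omega\epsilon_m\le1/2$, then for all $\theta$,*
$$|\pi_m(\theta)-\pi(\theta)|\le2\Omega\epsilon_m\{\pi(\theta)+p(\theta)\}.$$

iv. *If $\Omega\epsilon_m\le1/2$ and $h$ is integrable under the prior and the posterior, then*
$$\left|\int h(\pi_m-\pi)\,d\theta\right|\le2\Omega\epsilon_m\int|h|(\pi+p)\,d\theta .$$
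*Moreover, $\int|\pi_m-\pi|\,d\theta\le2\Omega\epsilon_m$.*

v. *For all $\theta$,*
$$E[N]\le(1+Cm^{-1/8})M_*,\qquad E[\hat p_m^2]\le(1+Cm^{-1/8})e^{v_*}p(y|\theta)^2+\epsilon_me^{2\bar l}.$$

The constants do not depend on $n$, on the dimension of $\theta$, or on $\sigma^2(\theta)$. In the setting of QVK, neither $\bar l$ nor $\Omega$ is needed.

**Assumption 2.** *The prior is proper, $p(y)<\infty$, and for all $\theta$,*
$$\gamma_4\le K,\qquad \sigma^2/m\le K,\qquad E[\exp(4(\zeta-l)/m)]\le K.$$

*Remark.* The first condition is part (i) of Assumption 1 in QVK. The second is used in their proof, where $\sigma_z^2=\sigma^2/m$ is treated as bounded. After enlarging $K$, the third follows from their part (ii) with $\lambda=4$. It also follows from their part (iii) with $\lambda=1$, on applying $4z\le z^2/(m-1)+4m$ to $z=\hat l-l$.

**Theorem 2.** *Suppose Assumption 2 holds, and run the estimator with $\bar l=\infty$. There are $C$ and $m_0$, depending only on $K$ and $v$, such that for $m\ge m_0$, all $\theta$, and $\delta_m=m^{-m/9}$:*

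i. *$|p_m(y|\theta)/p(y|\theta)-1|\le\delta_m$ and $|p_m(y)/p(y)-1|\le\delta_m$.*

ii. *$|\pi_m(\theta)-\pi(\theta)|\le3\delta_m\pi(\theta)$. Hence $|\int h(\pi_m-\pi)d\theta|\le3\delta_m\int|h|\pi\,d\theta$ for every $\pi$-integrable $h$.*

iii. *$E[N]\le(1+Cm^{-1/8})M_*$ and $E[\hat p_m^2]\le(1+Cm^{-1/8})e^{v_*}p(y|\theta)^2$.*

If $m$ is tuned so that $\sigma^2/m\le v$, the expected subsample size is therefore at most $(1+o(1))m$.

**2.2. The trade-off between accuracy and computing time.** For the lower bound, let $\theta$ have the uniform prior on $\{1,\dots,G\}$ with $G\ge2$, and compute $\gamma_4$ with $p_k=1/n$. A *subsampling estimator* at $\theta$ reads $N$ entries of $(l_1(\theta),\dots,l_n(\theta))$ and returns $\hat p\ge0$ with finite mean. It may choose the entries and stop by any randomized sequential rule, and it may know $n$, $K$ and $\bar l$.

**Theorem 3.** *Let $K>1$, let $m\ge1$ be an integer, and let $n>\max\{2m,1/(2a_K-1)\}$. Fix $z\in\mathbb R^n$ with kurtosis at most $K$, and put $\bar l=\sum_kz_k$. Suppose that at each $\theta$ a subsampling estimator applied to the vector $z$ satisfies*
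$$E[\hat p]>0,\qquad E[N]\,E[\hat p^2]\le m\,E[\hat p]^2.\tag{2.2}$$
*Then its perturbed posterior satisfies*
$$\sup\ \frac12\sum_\theta|\pi_m(\theta)-\pi(\theta)|\ge\frac{x}{1+x},\qquad x=\frac{G-1}{2(m+1)}\left(a_K-\frac mn\right)^m,$$
*where the supremum is over arrays $(l_k(\theta))$ that satisfy Assumption 1 and have $\Omega\le G$.*

Condition (2.2) measures work as cost times relative second moment, so an estimator gains nothing by running rarely and inflating its output. Take $z$ constant, which corresponds to perfect PPS weights. Then (2.1) satisfies (2.2), and by Theorem 1 so does our estimator when run with a parameter $(1-o(1))m$. As $m\to\infty$ with $m=o(n)$, the minimax total variation error under (2.2) is thus
$$\min\{1,\;G\,a_K^m\}\,e^{o(m)}.$$
In particular, no such estimator is exact under Assumption 1.

## 3. Verified Poisson sampling

Put $\eta=m^{-1/8}$. The estimator runs independent *rounds*. A round consists of the following three steps, each with fresh draws.

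**3.1. The pilot.** Take $\lceil\eta^{-3}\rceil$ blocks of $\lceil\eta^{-4}\rceil$ draws. Let $\tilde c$ be a median of the block means and $s^2$ a median of the unbiased block variances. Set
$$c=\min(\tilde c,\bar l),\qquad M=\max(m,s^2/v),\qquad w=\sqrt{M/\eta}.$$
A draw is an *inlier* if $|\zeta-c|\le w$, and an *outlier* otherwise. A sample *passes* if it has at least $(1-3\eta)M$ inliers and at most $\eta M$ outliers.

**3.2. The main sample.** Define
$$\xi(\zeta)=\max\{-\eta M,\min(\zeta-c,\eta M)\},\qquad g(\zeta)=1+\xi(\zeta)/M\in[1-\eta,1+\eta].$$
Take a Poisson$(M)$ number of draws $\zeta_i$, with independent marks $U_i$ uniform on $(0,1)$. Compute
$$V=e^c\prod_ig(\zeta_i)$$
and the indicators
$$F=\mathbf 1\big[\{\zeta_i:U_i\,g(\zeta_i)\le1-\eta\}\text{ passes}\big],\qquad F'=\mathbf 1\big[\{\zeta_i:U_i\le1-\eta\}\text{ passes}\big].$$
Repeated values are counted with multiplicity. Weighting by $V$ tilts the sample by $g$, and the thinning in $F$ undoes this tilt exactly.

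**3.3. The tail factor.** This step restores the part of the mean lost by clipping. For $t>\eta M$, put
$$H(t)=\frac{M^2}{(\eta t)^4},\qquad \lambda(t)=\eta^{-4}H(t)^{3/2},\qquad b=4\int_{\eta M}^\infty H(t)\,dt.$$
Generate a Poisson process of levels $t_j$ on $(\eta M,\infty)$ with the integrable intensity $\lambda$.

At each level $t$, and for each sign $\pm$, run an independent branching process from one individual. Each individual takes a Poisson$(1/(2H(t)))$ number of draws, and has one child for each draw with $\pm(\zeta-c)>t$. Stop at extinction or when $m^2$ individuals have been counted, and let $T_\pm\le m^2$ be the count, including the ancestor. Set
$$D(t)=1-\frac1{T_+}+\frac1{T_-}\in[0,2],\qquad Q=e^{-b}\prod_j\left(1+\frac{4H(t_j)D(t_j)}{\lambda(t_j)}\right).$$

**3.4. The estimator.** A round produces $R=VQF\ge0$ and the indicator $F'$. Run rounds up to and including the first one with $F'=1$, and add their outputs:
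$$\hat p_m=\sum_{j\ge1}R_j\prod_{i<j}(1-F'_i).\tag{3.1}$$
The only inputs are $m$, $v$ and $\bar l$.

## 4. Applications

Both examples use the event that all sampled values coincide. On this event $\hat\sigma_z^2=0$, so the adaptive version of (2.1) does not enlarge the sample. Ramdas and Martinez-Taboada (2026, Appendix E.4) use the same event against a related exponential statistic.

**4.1. A two-point model.** Let $\theta$ be uniform on $\{0,1\}$, let $n$ be even and let $p_k=1/n$. Take $l_k(0)=-1$ for all $k$. Let $l_k(1)$ equal $-1/2$ for half of the observations and $-5/2$ for the rest. Assumption 1 holds with $K=1$, $\bar l=-n$ and $\Omega\le2$, and $\pi(1)\to0$ as $n\to\infty$.

At $\theta=1$, the estimator (2.1) equals $e^{-n/2}$ with probability at least $2^{-m}$. Its posterior odds for $\theta=1$ are therefore at least $2^{-m}e^{n/2}$, and its total variation error tends to one whenever $m=o(n)$. Theorem 1 bounds the error of (3.1) by $2^{-m+o(m)}$, uniformly in $n$.

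**4.2. Logistic regression.** Give $\theta\in\mathbb R^d$ the prior $N(0,\Sigma)$. Let $q_k$ be the second order Taylor polynomial of $l_k$ at a reference point. Its Hessian is $-A_k$, where $A_k\succeq0$ has rank at most one. The difference estimator of Quiroz et al. (2019) uses
$$\zeta=\sum_kq_k+n(l_u-q_u),\qquad u\text{ uniform}.$$
Put $A=\sum_kA_k$ and $B=A+\Sigma^{-1}$. Suppose that $\operatorname{tr}(AB^{-1})>1$, which holds for $d\ge2$ when $A\succ\Sigma^{-1}$.

Then $\operatorname{tr}(nA_kB^{-1})>1$ for some $k$. Since $A_k$ has rank one, $nA_k-B$ has a positive eigenvalue. All $m$ draws select this $k$ with probability $n^{-m}$, and $l_k$ grows at most linearly. For the estimator (2.1), this gives
$$p_m(y|\theta)p(\theta)\ge n^{-m}\exp\left\{\tfrac12\theta^T(nA_k-B)\theta-O(1+\|\theta\|)\right\}.$$
Hence $p_m(y)=\infty$ for every $m$. In this model, the total variation bound of Quiroz et al. (2019) cannot hold on all of $\mathbb R^d$.

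Suppose now that the pairs $(x_k,y_k)$ take values in a fixed finite set, each with relative frequency at least $f>0$. Then $(\zeta-l)^2\le\sigma^2/f$, so $\gamma_4\le1/f$ for all $\theta$. Suppose also that the maximum likelihood estimate stays bounded, and take $\bar l=\max l$. The Hessian of $l$ is $O(n)$, so $l\ge\bar l-O(1)$ on a ball of radius $n^{-1/2}$, and $\Omega=O(n^{d/2})$.

Theorem 1 then gives any prescribed polynomial accuracy in $n$ with $m=O(\log n)$. For $m\asymp\sqrt n$, the error is exponentially small in $\sqrt n$.

## 5. Conclusions and future research

A kurtosis bound suffices for an exponentially accurate invariant distribution, and it determines the optimal exponent. The results are asymptotic. We have not optimized the constants, the threshold $m_0$ given by the proof is very large, and we report no numerical experiments.

Like the theorem of QVK, our results concern the invariant distribution and do not bound the mixing time. They are therefore consistent with the polynomial lower bounds of Chen et al. (2026) on the total work needed under heavy-tailed noise. Practical tuning, and the exact order of the $e^{o(m)}$ factor, remain open.

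## Supplementary material

We prove five lemmas and then the theorems. Fix $\theta$ with $\gamma_4\le K$ and $l\le\bar l\le\infty$. The constant $C$ may change from line to line. Both $C$ and the threshold above which $m$ is taken depend only on $K$ and $v$. In particular, we assume $\eta\le1/12$.

Write $E_0$ and $\Pr_0$ for expectation and probability given the pilot of a round. For a fresh draw $\zeta$, put
$$a=\Pr\nolimits_0(|\zeta-c|\le w),\qquad \rho=E_0[(\zeta-c)^4]^{1/4}.$$
Call the pilot *regular* if $\rho\le\sqrt M/\eta$.

**Lemma 1.** *If $\sigma>0$, then $a\le a_K+w^2/\sigma^2$.*

*Proof.* Condition on the pilot and assume $a>0$. Let $I=\{|\zeta-c|\le w\}$, $X=(\zeta-l)/\sigma$ and $x=\sqrt{(1-a)/a}$. For square integrable $Y$, Cauchy-Schwarz gives
$$|E[Y|I]-E[Y]|=|\operatorname{Cov}(Y,\mathbf 1_I)|/a\le x\sqrt{\operatorname{Var}(Y)}.$$
Apply this to $X$ and $X^2$. On $I$, the variable $X$ lies in an interval of half-length $w/\sigma$, so
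$$\frac{w^2}{\sigma^2}\ge\operatorname{Var}(X|I)\ge1-x\sqrt{K-1}-x^2=(x_K-x)(x+1/x_K),$$
where $x_K=(\sqrt{K+3}-\sqrt{K-1})/2\le1$. Thus $x\ge x_K-w^2/\sigma^2$.

Finally, $a=1/(1+x^2)$ and $a_K=1/(1+x_K^2)$. The claim follows because $x\mapsto1/(1+x^2)$ is decreasing and 1-Lipschitz on $[0,\infty)$. □

The next two lemmas use the standard tilting identity. Let $\Pi_\mu$ be a Poisson process with finite intensity measure $\mu$. For a $\mu$-integrable $f\ge0$ and a functional $\Gamma\ge0$,
$$E\Big[\Gamma(\Pi_\mu)\prod_{x\in\Pi_\mu}f(x)\Big]=\exp\Big(\int(f-1)\,d\mu\Big)E[\Gamma(\Pi_{f\mu})].\tag{S.1}$$
This follows by expanding both sides over the number of points.

Define
$$\alpha=(1+3\eta)a,\qquad \Psi=e^{3\eta M}\min\left\{\eta^{-\eta M}(\alpha+\eta)^{(1-3\eta)M},\ e^M\alpha^{3M/4}\right\}.$$

**Lemma 2.** *For every pilot:*

i. *$E_0[V]=e^{c+E_0[\xi]}$ and $E_0[V^2]=E_0[V]^2\exp(E_0[\xi^2]/M)$.*

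ii. *$E_0[VF]=E_0[V]\,E_0[F']$.*

iii. *$E_0[F']\le\Psi$, and $E_0[V^jF]\le e^{jc}\Psi$ for $j=1,2$.*

*Proof.* Let $P$ be the law of $\zeta$. The pairs $(\zeta_i,U_i)$ form a Poisson process with intensity $MP(d\zeta)\,du$. Part (i) is (S.1) with $\Gamma=1$ and $f=g$ or $g^2$.

After tilting by $g^j$, the thinning in $F$ keeps a point with probability $(1-\eta)/g\le1$. The retained sample is therefore Poisson with intensity $(1-\eta)Mg^{j-1}P$. For $j=1$ this is the law of the sample tested by $F'$, which proves (ii).

For (iii), note that for $j=1,2$ the retained intensity has total mass at most $M$. Its inlier proportion $\alpha'$ is at most $a(1+\eta)/(1-\eta)\le\alpha$. We bound the probability of passing in two ways.

First, passing requires a total count $k\ge(1-3\eta)M$. Given such a $k$, Markov's inequality for the outlier count $O$ gives
$$\Pr(O\le\eta M\mid k)\le\eta^{-\eta M}E[\eta^O\mid k]=\eta^{-\eta M}\{\alpha'+\eta(1-\alpha')\}^k\le\eta^{-\eta M}(\alpha+\eta)^{(1-3\eta)M}.$$

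Second, the inlier count $J$ is Poisson with mean at most $\alpha M$, and passing requires $J\ge3M/4$. For $0<\alpha\le1$,
$$\Pr(J\ge3M/4)\le\alpha^{3M/4}E[\alpha^{-J}]\le e^M\alpha^{3M/4}.$$
The last bound is trivial if $\alpha=0$ or $\alpha>1$.

The exponential factor in (S.1) is $\exp(ME_0[g^j-1])\le e^{3\eta M}$, which completes (iii). □

**Lemma 3.**

i. *For every pilot, $E_0[Q]\le e^{2\eta}$ and $E_0[Q^2]\le e^{64\eta}E_0[Q]^2$. Computing $Q$ takes at most $\eta m^3$ draws in conditional expectation.*

ii. *For a regular pilot, it takes at most $2\eta m$ draws in conditional expectation, and*
$$\left|\log E_0[Q]-(l-c-E_0[\xi])\right|\le2\eta e^{-m^2/6}.$$

*Proof.* All integrals in $t$ are over $(\eta M,\infty)$. Direct integration gives
$$\int\sqrt H\,dt=\eta^{-3},\qquad b=\frac{4\eta m}{3M}\le2\eta.$$
Apply (S.1) to the levels marked by their values of $D$. This gives
$$\log E_0[Q]=\int4H(t)\,(E_0[D(t)]-1)\,dt\le b\tag{S.2}$$
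and
$$\log\frac{E_0[Q^2]}{E_0[Q]^2}=\int\frac{16H^2E_0[D^2]}{\lambda}\,dt\le64\eta^4\int\sqrt H\,dt=64\eta.$$
By Wald's identity, the expected number of draws is at most
$$\int\lambda\,\frac{E_0[T_++T_-]}{2H}\,dt\le\frac{\eta m}{2}\sup_tE_0[T_++T_-].\tag{S.3}$$
Since $T_\pm\le m^2$, part (i) follows.

For (ii), let $T$ be the untruncated total progeny for Poisson$(u)$ offspring, where $u\le1/2$. Then $E[T]=1/(1-u)\le2$, and $T$ has the Borel distribution (Dwass, 1969),
$$\beta_k(u)=\Pr(T=k)=e^{-ku}(ku)^{k-1}/k!,\qquad k\ge1.$$
The derivative of $u\beta_k(u)/k$ is $(1-u)\beta_k(u)$. Integrating from zero and summing over $k$ gives the classical identity
$$E[1/T]=1-u/2.$$
If $T>j$, the first $j$ individuals have at least $j$ children. Hence $\Pr(T>j)\le2^{-j}e^{uj}\le e^{-j/6}$, and
$$0\le E[1/\min(T,m^2)]-(1-u/2)\le e^{-m^2/6}.$$

Put $r_\pm(t)=\Pr_0(\pm(\zeta-c)>t)$. For a regular pilot, $r_\pm(t)\le\rho^4/t^4\le H(t)$. The offspring distributions in Section 3.3 are thus Poisson with means $r_\pm/(2H)\le1/2$. The cost bound follows from (S.3), and
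$$\left|4H(E_0[D]-1)-(r_+-r_-)\right|\le4He^{-m^2/6}.$$
Insert this in (S.2) and use $\int(r_+-r_-)\,dt=l-c-E_0[\xi]$. □

Call the pilot *typical* if $|c-l|\le2\eta^2\sigma$ and $|s^2-\sigma^2|\le2\sqrt K\eta^2\sigma^2$.

**Lemma 4.**

i. *The pilot is typical with probability at least $1-2\exp(-\eta^{-3}/8)$.*

ii. *A typical pilot is regular and satisfies $E_0[\xi^2]/M\le v_*+C\eta$ and $E_0[F']\ge1-5\eta^6$.*

iii. *$E[M]\le(1+C\eta)M_*$.*

*Proof.* A block mean has variance at most $\eta^4\sigma^2$, and a block variance has variance at most $K\eta^4\sigma^4$. By Chebyshev's inequality, each meets its tolerance with probability at least $3/4$. A median can miss only if at least half of the blocks miss. By Hoeffding's inequality, this has probability at most $\exp(-\eta^{-3}/8)$. Since $l\le\bar l$, we have $|c-l|\le|\tilde c-l|$, and (i) follows.

For a typical pilot, $|M/M_*-1|\le C\eta^2$. Also,
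$$E_0[\xi^2]\le\sigma^2+(c-l)^2,\qquad \rho\le K^{1/4}\sigma+|c-l|\le C\sqrt M.$$
This gives the first two claims in (ii), as well as $1-a\le\rho^4/w^4\le C\eta^2\le\eta/2$.

In the sample tested by $F'$, the inlier count then has mean at least $(1-2\eta)M$, and the outlier count has mean at most $\eta M/2$. Both variances are at most $M$. By Chebyshev's inequality, the test fails with probability at most $5/(\eta^2M)\le5\eta^6$.

A median of nonnegative numbers is at most twice their mean. Hence $E[s^4]\le4(1+K)\sigma^4$ and $E[M^2]\le CM_*^2$. By Cauchy-Schwarz and (i), atypical pilots contribute at most $C\eta M_*$ to $E[M]$, which proves (iii). □

For $j=1,2$, define
$$\Delta_j=E\left[\mathbf 1\{\text{the pilot is not regular}\}\,e^{j\max(c,l)}\,\Psi\right].$$

**Lemma 5.** *The estimator (3.1) terminates almost surely, and:*

i. *$|E[\hat p_m]-e^l|\le2e^{l-m^2/6}+4\Delta_1$.*

ii. *$E[\hat p_m^2]\le(1+C\eta)e^{2l+v_*}+4\Delta_2$.*

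iii. *$E[N]\le(1+C\eta)M_*$.*

*Proof.* By Lemma 4, $\phi=E[F']\ge1-C\eta^6\ge1/2$. Round $j$ is run with probability $(1-\phi)^{j-1}$, independently of its own outcome. Writing $N_1$ for the cost of one round, we obtain
$$E[\hat p_m]-e^l=\frac{E[R-e^lF']}{\phi},\qquad E[\hat p_m^2]^{1/2}\le\frac{E[R^2]^{1/2}}{1-\sqrt{1-\phi}},\qquad E[N]=\frac{E[N_1]}{\phi}.\tag{S.4}$$
The middle bound is Minkowski's inequality applied to (3.1).

Given the pilot, $Q$ is independent of $(V,F,F')$. For a regular pilot, Lemmas 2 and 3 therefore give
$$|E_0[R-e^lF']|\le e^{l-m^2/6},\qquad E_0[R^2]\le(1+C\eta)\exp(2l+E_0[\xi^2]/M).\tag{S.5}$$
For every pilot, $E_0[Q]$ and $E_0[Q^2]$ are at most 2. Lemma 2(iii) then gives
$$|E_0[R-e^lF']|\le2e^{\max(c,l)}\Psi,\qquad E_0[R^2]\le2e^{2c}\Psi.\tag{S.6}$$
Use (S.5) for regular pilots and (S.6) for the others. Part (i) follows from (S.4).

For (ii), split $E[R^2]$ into three cases.

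- Typical pilots contribute at most $(1+C\eta)e^{2l+v_*}$, by (S.5) and Lemma 4(ii).
- Regular but atypical pilots have $E_0[\xi^2]/M\le\rho^2/M\le\eta^{-2}$. They contribute at most $C\exp(2l+\eta^{-2}-\eta^{-3}/8)\le C\eta e^{2l}$.
- The remaining pilots contribute at most $2\Delta_2$, by (S.6).

Part (ii) now follows from (S.4).

The pilot uses at most $4\eta m$ draws. By Lemmas 3 and 4,
$$E[N_1]\le4\eta m+E[M]+2\eta m+2\eta m^3\exp(-\eta^{-3}/8)\le(1+C\eta)M_*.$$
This proves (iii) and termination. □

*Proof of Theorem 1.* We first show that a pilot that is not regular has
$$a\le a_K+C\eta.\tag{S.7}$$
This is clear if $a\le1/2$. Otherwise a median of $\zeta$ lies within $w$ of $c$. The mean is within $\sigma$ of any median, so $|c-l|\le w+\sigma$. Therefore
$$w\eta^{-1/2}=\sqrt M/\eta<\rho\le(K^{1/4}+1)\sigma+w.$$
It follows that $\sigma>0$ and $w^2/\sigma^2\le C\eta$, and Lemma 1 gives (S.7).

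By (S.7) and the first term in the definition of $\Psi$,
$$\Psi^{1/M}\le e^{3\eta}\eta^{-\eta}(a_K+C\eta)^{1-3\eta}\le a_Ke^{C\eta\log m}.$$
The right side is below one for large $m$. Since $M\ge m$ and $\max(c,l)\le\bar l$,
$$\Delta_j\le e^{j\bar l}a_K^m\exp(Cm^{7/8}\log m),\qquad j=1,2.$$
Parts (i) and (v) follow from Lemma 5 after enlarging $C$. Integrating (i) against the prior gives (ii).

Put $r=\Omega\epsilon_m$, $f(\theta)=p_m(y|\theta)p(\theta)/p(y)$ and $Z=\int f\,d\theta$. Then $|f-\pi|\le r\,p(\theta)$, $|Z-1|\le r$ and $\pi_m=f/Z$. For $r\le1/2$,
$$|\pi_m-\pi|=|f-Z\pi|/Z\le2r\{p(\theta)+\pi(\theta)\}.$$
This is (iii), and it implies the first bound in (iv). The second follows from
$$\int|\pi_m-\pi|\,d\theta\le|1-Z|+\int|f-\pi|\,d\theta\le2r.\qquad\square$$

*Proof of Theorem 2.* Consider a pilot that is not regular. Since $\sigma^2\le KM$,
$$|c-l|-w\ge\rho-K^{1/4}\sigma-w\ge\sqrt M/(2\eta)$$
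for large $m$. Markov's inequality for the fourth moment gives $a\le16K^3\eta^4=Cm^{-1/2}$.

The exponential moment gives a second bound,
$$a\le\Pr\nolimits_0(\zeta\ge c-w)\le K\exp\{-4(c-l-w)/m\}.$$
Since $a\le1$, $m\le M$ and $w\le M$, it follows that
$$a^{M/2}e^{2\max(c-l,0)}\le K^{m/2}e^{2w}\le C^M.$$
The second term in the definition of $\Psi$ now yields
$$e^{2\max(c-l,0)}\Psi\le C^Ma^{M/4}\le(Cm^{-1/8})^M\le(Cm^{-1/8})^m.$$
Thus $\Delta_j\le e^{jl}(Cm^{-1/8})^m$ for $j=1,2$.

For large $m$, Lemma 5 gives part (iii) and the first bound in (i). The second bound in (i) follows by integration. Together they give $|\pi_m-\pi|\le2\delta_m\pi/(1-\delta_m)$, which proves (ii). □

*Proof of Theorem 3.* Let $\mu_\theta$ be the mean of the estimator at $\theta$ when it is applied to $z$. By Cauchy-Schwarz, Markov's inequality and (2.2),
$$E_z[\hat p\,\mathbf 1\{N\le m\}]\ge\mu_\theta\left(1-\sqrt{\frac m{m+1}}\right)\ge\frac{\mu_\theta}{2(m+1)}.$$

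Put $j=\lceil a_Kn\rceil-1$ and $f=j/n\in(1-a_K,a_K)$. For a set $S$ of $j$ indices and $L>0$, define
$$z^S_k=z_k-L\,\mathbf 1\{k\notin S\}.$$
As $L\to\infty$, the kurtosis of $z^S$ tends to $1/\{f(1-f)\}-3$. This is less than $K$, because $a_K(1-a_K)=1/(K+3)$. Take $L$ so large that every $z^S$ has kurtosis at most $K$.

Choose $S$ uniformly at random, and run the estimator on $z$ and on $z^S$ with the same internal randomness. The outputs agree if the run on $z$ reads only indices in $S$. Given that run, and provided $N\le m$, this has probability at least
$$\prod_{i=0}^{m-1}\frac{j-i}{n-i}\ge\left(a_K-\frac mn\right)^m.$$
Since $\hat p\ge0$, there is a set $S_\theta$ for which
$$E_{z^{S_\theta}}[\hat p]\ge\frac{\mu_\theta}{2(m+1)}\left(a_K-\frac mn\right)^m.$$

Let $\theta_0$ minimize $\mu_\theta$. Assign the vector $z$ to $\theta_0$, and $z^{S_\theta}$ to every other $\theta$. This array satisfies Assumption 1, and $p(y)\ge e^{\bar l}/G$, so $\Omega\le G$.

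The perturbed posterior odds against $\theta_0$ are at least $x$, so $\pi_m(\theta\ne\theta_0)\ge x/(1+x)$. On the other hand, $\pi(\theta\ne\theta_0)\le Ge^{-L(n-j)}$. Letting $L\to\infty$ completes the proof. □
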